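# A Total Margin Theory of Noiseless Label Distribution Learning for Classification

Claude

*Autonomous unpublished manuscript*

**Abstract**—Label Distribution Learning (LDL) fits a whole label distribution, although classification uses only its top labels. We study the statistical cost of this mismatch when the training label distributions are exact and lie in the model. We introduce the *total margin* $M(n)$ of a function class: the largest sum of margins with which at most $n$ instances can be shattered. Every bounded real-valued class can be learned from $n$ noiseless examples, under any instance distribution, with expected absolute error $O(M(n)\log^* n/n)$. For convex classes having an instance on which all functions vanish, error $\Omega(M(n)/n)$ is unavoidable in the worst case. No bound based on the fat-shattering function alone can be this accurate. If the class is also symmetric, the same rate governs both LDL and top-$k$ classification for the maximum entropy model built on it. With the number of labels and the score bound fixed, their distribution-free minimax risks therefore differ by a factor $O(\log^* n)$. This fails for a fixed instance distribution. There, matching the classification risk up to a constant factor and an additive $O(n^{-2})$ takes $(\log n)^{\Theta(1)}$ times as many examples in the worst case.

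**Index Terms**—Label Distribution Learning, Objective Inconsistency, Total Margin, One-Inclusion Graph, Minimax Risk

## 1 Introduction

An LDL model assigns a description degree to every label. It is trained to match all these degrees, but a classifier keeps only the labels with the largest ones. Wang, Geng and Xue [1] studied this *objective inconsistency*. They bounded the classification error by the $L_1$-norm loss of LDL, and they used re-weighting and a margin term to favor the top labels.

Their bound goes in one direction. It leaves open whether a learner that cares only about the top labels can be much more accurate than the best possible $L_1$-norm guarantee. Answering this requires matching upper and lower bounds when each example carries a real-valued label distribution. In the noiseless case, the underlying problem is realizable regression.

For binary functions, the corresponding answer is classical: the optimal expected error is of order $\mathrm{VC}/n$ [2]. For real functions, the usual substitute is the fat-shattering function, which examines one margin at a time. It does not record whether different margins can be attained together, and Section 5.1 shows that this affects the rate.

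We give each shattered instance its own margin and add the margins up. This leads to three results, all for exact supervision from a target in the model.

1) For every bounded class, the total margin divided by $n$ bounds the regression error up to $O(\log^* n)$. For convex classes with a null instance, it is also a lower bound up to a constant (Theorem 1).
2) For maximum entropy models over convex symmetric classes with a null instance, this determines the distribution-free risks of LDL and classification up to $\log^* n$. The constants depend on the score bound and, for classification, on the fraction of labels requested (Theorem 2).
3) For a fixed instance distribution, the gap between the two risks can be larger. For convex symmetric score classes, a polylogarithmic factor in sample size is sufficient to close it up to an additive $O(n^{-2})$, and is sometimes necessary (Theorems 3 and 4).

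Section 2 discusses earlier work. Section 3 gives the setting and the learner, and Section 4 states the distribution-free results. Section 5 treats examples and fixed distributions, and Section 6 lists open questions. All proofs are in the Supplementary Material at the end.

## 2 Related Work

Our results concern LDL, the comparison of classification with estimation, and realizable regression.

Geng [3] formulated LDL. Gao *et al.* [4] pointed out the objective inconsistency in age estimation, and [1] treated it for general label sets. The bounds in [1] are upper bounds for linear scores. Unlike ours, they do not require the target to lie in the model.

The plug-in inequality, and the question of whether classification is easier than estimation, are discussed in [5]. For sampled binary labels, Yang [6] showed that the two problems have the same minimax rate under a condition satisfied by Besov, Lipschitz and bounded-variation classes. Lower bounds for sampled labels do not carry over to exact label distributions, which are more informative. Exact soft labels have been analyzed for linear models in [7], [8].

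Haussler, Littlestone and Warmuth [2] introduced one-inclusion prediction. Bartlett and Long [9] extended it to bounded real functions by thresholding, with error of order $\gamma+\mathrm{fat}(\gamma)/n$ for any $\gamma>0$. Aden-Ali *et al.* [10] obtained a high-probability version. Attias *et al.* [11] characterized realizable learnability by a dimension defined through orientations of one-inclusion graphs. Theorem 1 gives an explicit shattering quantity that determines the rate for convex classes up to $\log^* n$.

Our learner follows the one-inclusion principle of these works, and the contribution is its analysis. Lemma 2 is a weighted form of the density bound of [2]. Revealing a random set of coordinates is an idea from the proof of Haussler's packing theorem [12]. The entropy estimate in Theorem 3 is a standard way to bound martingale variation [13]. To our knowledge, the total margin bound and the decoy argument behind it are new.

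## 3 The Total Margin Approach

### 3.1 Preliminaries

The instance space $\mathcal X$ is countable, which avoids measurability questions. A *score class* is a nonempty set $\mathcal F\subseteq[-\Lambda,\Lambda]^{\mathcal X}$. It is *symmetric* if $\mathcal F=-\mathcal F$. A *null instance* is an $x_0$ with $f(x_0)=0$ for every $f\in\mathcal F$, such as the origin for linear scores. For $m\ge2$ labels, the maximum entropy model over $\mathcal F$ is

$$\mathcal G=\{x\mapsto \mathrm{SF}(f_1(x),\dots,f_m(x)):f_1,\dots,f_m\in\mathcal F\},$$

where $\mathrm{SF}$ is the softmax function. Norm-bounded linear scores give the hypothesis set of [1].

The learner receives $n\ge1$ independent instances from a distribution $\mu$, each with its exact label distribution $d(x)$, where $d\in\mathcal G$. Fix $1\le k<m$ and put $k'=\min\{k,m-k\}$. The *regret* of a set $Y$ of $k$ labels at $x$ is

$$\max_{|Y'|=k}\sum_{j\in Y'}d_j(x)-\sum_{j\in Y}d_j(x).$$

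If $k=1$ and $d$ is the conditional label distribution, expected regret is excess error probability. For $k>1$, regret is the description degree missed by the predicted labels.

We also use two scalar problems, in which the examples are $(x,f(x))$ for some $f\in\mathcal F$. Table 1 lists the four problems.

TABLE 1. Minimax risks with $n$ examples.

| Symbol | Target | Loss at a fresh instance $x$ |
|---|---|---|
| $\mathrm{LDL}_n$ | $d\in\mathcal G$ | $\lVert g(x)-d(x)\rVert_1$ |
| $\mathrm{CLS}_n$ | $d\in\mathcal G$ | regret of the $k$ predicted labels |
| $\mathrm{REG}_n$ | $f\in\mathcal F$ | $\lvert\hat f(x)-f(x)\rvert$ |
| $\mathrm{SGN}_n$ | $f\in\mathcal F$ | $\lvert f(x)\rvert$ if the predicted sign is wrong, otherwise $0$ |

Each risk is the infimum over learners of the supremum over targets and $\mu$ of the expected loss. Learners may be randomized and improper. We write $\mathrm{LDL}_n(\mu)$, and so on, when $\mu$ is fixed and known.

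**Definition 1.** Instances $x_1,\dots,x_p$ are *shattered with margins* $a_1,\dots,a_p>0$ if there are thresholds $r_i$ such that, for every $\sigma\in\{\pm1\}^p$, some $f\in\mathcal F$ satisfies

$$\sigma_i\,(f(x_i)-r_i)\ge a_i\quad\text{for all }i.$$

The *total margin* $M(n)$ is the supremum of $\sum_i a_i$ over all such configurations with $p\le n$.

The fat-shattering dimension $\mathrm{fat}(\gamma)$ is the supremum of $p$ when all margins equal $\gamma$. Put

$$I(n)=\int_0^\infty\min\{\mathrm{fat}(\gamma),n\}\,d\gamma .$$

Since $\sum_i a_i=\int_0^\infty|\{i:a_i\ge\gamma\}|\,d\gamma$, we have $M(n)\le I(n)$. Finally, $\log^* n$ is the least $j\ge1$ such that applying $\log_2$ to $n$ a total of $j$ times gives a value at most $1$. The letter $C$ denotes universal constants.

### 3.2 Relation between LDL and Classification

**Lemma 1.** *If $\mathcal F$ is convex and symmetric, then*

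$$\frac{k'}{2m}e^{-2\Lambda}\,\mathrm{SGN}_n\le \mathrm{CLS}_n\le \mathrm{LDL}_n\le 4e^{4\Lambda}\,\mathrm{REG}_n .$$

*The same inequalities hold for every fixed $\mu$.*

The middle inequality is the plug-in bound of [1], [5]. The outer two reduce its converse to a scalar question: how much easier is predicting the sign of a score than predicting its value?

### 3.3 Algorithm Formulation

Put $N=n+1$ and $\eta=M(N)/N$. If $M(N)=0$, then $\mathcal F$ has one member and there is nothing to learn.

**Algorithm 1** (scalar prediction at a test instance)

1. Sort the training instances and the test instance by a fixed order on $\mathcal X$, breaking ties at random.
2. Restrict $\mathcal F$ to these $N$ instances and round all values to $\eta\mathbb Z$. This gives a finite set $\mathcal V\subset\mathbb R^N$.
3. Choose functions $\phi_1,\dots,\phi_N$, depending only on $\mathcal V$, that minimize
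$$\max_{v\in\mathcal V}\sum_{i=1}^N|\phi_i(v_{-i})-v_i|,\tag{1}$$
where $v_{-i}$ omits coordinate $i$.
4. If the test instance has position $i$, apply $\phi_i$ to the rounded training values and clip the result to $[-\Lambda,\Lambda]$.

For LDL over a convex symmetric $\mathcal F$, apply Algorithm 1 for each label $j$ to

$$h_j=\tfrac12\Big(\ln d_j-\tfrac1m\sum_l\ln d_l\Big)\in\mathcal F.\tag{2}$$

Output $\mathrm{SF}(2\hat h_1,\dots,2\hat h_m)$ and its top $k$ labels. We make no claim of computational efficiency.

## 4 Theoretical Results

### 4.1 Bounds on the Regression Error

**Theorem 1** (Total Margin Bound)**.** *For every score class $\mathcal F$, Algorithm 1 attains*

$$\mathrm{REG}_n\le \frac Cn\min\{M(n)\log^* n,\ I(n)\}.$$

*If $\mathcal F$ is convex and has a null instance, then $\mathrm{REG}_n\ge M(n)/(4n)$. If it is also symmetric, then $\mathrm{SGN}_n\ge M(n)/(8n)$.*

The upper bound requires neither convexity nor a growth condition, and $C$ does not depend on $\Lambda$. The bound by $I(n)$ comes from treating each scale separately. The bound by $M(n)\log^* n$ is the main result.

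Its difficulty is that the scale of the uncertainty at one instance depends on the values at the others. Conditioning on that scale may reveal the value itself. The proof therefore announces the scale of each large deviation and also announces false scales, which we call *decoys*. The decoys hide a deviation unless new data reduce its size, relative to its conditional expectation, from $\rho$ to about $\log^2\rho$. Apart from rare reversals, this can happen only $O(\log^* n)$ times.

### 4.2 Bounds for LDL and Classification

**Theorem 2** (Cost of the Objective Inconsistency)**.** *Let $\mathcal F$ be convex and symmetric, with a null instance. Then*

$$\frac{k'}{m}\cdot\frac{e^{-2\Lambda}M(n)}{16n}\le \mathrm{CLS}_n\le \mathrm{LDL}_n\le \frac{Ce^{4\Lambda}}n\min\{M(n)\log^* n,\ I(n)\},$$

*and $\mathrm{LDL}_n\ge e^{-2\Lambda}M(n)/(48n)$. In particular,*

$$\mathrm{LDL}_n\le Ce^{6\Lambda}\,\frac m{k'}\,(\log^* n)\,\mathrm{CLS}_n .$$

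The bounds on $\mathrm{LDL}_n$ do not depend on $m$. For fixed $m$ and $\Lambda$, no re-weighting scheme, margin loss or other method improves the worst-case regret of the learner in Section 3.3 by more than $O(\log^* n)$. The factor is constant when $I(n)=O(M(n))$.

The factor $m/k'$ cannot be dropped. Take all functions bounded by $\Lambda$ on an infinite $\mathcal X$ that vanish at $x_0$. Then $M(n)=\Lambda n$, while every prediction has regret at most $e^{2\Lambda}k'/m$.

## 5 Further Analysis

### 5.1 Why Is Total Margin Needed?

Let $\mathcal X=\{0,1,2,\dots\}$, with null instance $0$, and consider

$$\mathcal F_1=\{f:|f(i)|\le1/i\text{ for all }i\ge1\},\qquad \mathcal F_2=\Big\{f:\sum_i|f(i)|\le1\Big\}.$$

Both have $\mathrm{fat}(\gamma)=\lfloor1/\gamma\rfloor$. For $\mathcal F_1$, we have $M(n)=I(n)=\sum_{i\le n}1/i$, so the rate is $(\log n)/n$. For $\mathcal F_2$, we have $M(n)=1$. Its rate is $1/n$, attained by repeating observed values and predicting zero elsewhere.

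Thus every upper bound based on the fat-shattering function alone loses a factor of order $\log n$ on $\mathcal F_2$. The bound $\gamma+\mathrm{fat}(\gamma)/n$ gives only $n^{-1/2}$ on both classes.

Now take the linear scores of [1], with $\|w\|_2\le\Lambda_1$ and $\|x\|_2\le\Lambda_2$ in $\mathbb R^q$. Put $\Lambda=\Lambda_1\Lambda_2$, and suppose $\mathcal X$ contains $0$ and the vectors $\Lambda_2e_i$. A shattered set has $p\le q$ points. Averaging over $\sigma$ gives

$$\sum_i a_i\le\Lambda_1\,\mathbb E\Big\|\sum_i\sigma_ix_i\Big\|_2\le\Lambda\sqrt p,$$

and orthogonal instances attain this bound. Hence $M(n)=\Lambda\sqrt{\min\{n,q\}}$ and $I(n)\le2M(n)$. Up to constants depending only on $\Lambda$, the optimal LDL risk is $\sqrt{\min\{n,q\}}/n$ for every number of labels.

### 5.2 What Changes under a Fixed Distribution?

Theorem 2 compares worst cases over $\mu$. For a single $\mu$, we obtain a comparison by allowing more examples.

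**Theorem 3.** *Let $\mathcal F$ be convex and symmetric, let $0<\epsilon\le1/2$, and put $K=\lceil64\ln(2/\epsilon)\rceil\,\lceil\log_2(1/\epsilon)\rceil$. For every $\mu$ and $n$,*

$$\mathrm{LDL}_{Kn}(\mu)\le128e^{6\Lambda}\frac m{k'}\,\mathrm{CLS}_n(\mu)+8\Lambda e^{4\Lambda}\epsilon .$$

**Theorem 4.** *Let $K\ge1$ and $n\ge16$ be integers, and suppose that*

$$H=\left\lfloor\frac{\log_2\log_2n}{\log_2\big(32K(\log_2\log_2n)^2\big)}\right\rfloor\ge1 .$$

*For $m=2$, $k=1$ and $\Lambda=1$, there are a convex symmetric $\mathcal F$ with a null instance and a distribution $\mu$ such that*

$$\mathrm{LDL}_{Kn}(\mu)\ge\frac H{12}\big(\mathrm{CLS}_n(\mu)+n^{-2}\big).$$

For $K=1$, the gap is at least of order $\log\log n/\log\log\log n$, which exceeds the distribution-free bound. Moreover, for fixed $m$ and $\Lambda$, a guarantee $\mathrm{LDL}_{Kn}(\mu)=O(\mathrm{CLS}_n(\mu)+n^{-2})$ always holds with $K=O(\log^2n)$. By Theorem 4, it can require $K=(\log n)^{\Omega(1)}$.

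## 6 Conclusion

For bounded convex classes with a null instance, total margin determines the distribution-free rate of noiseless regression up to $\log^* n$. With symmetry, and for a fixed number of labels and score bound, it also shows that learning a whole label distribution is nearly optimal for predicting its top labels. Three questions remain.

1) Can the factor $\log^* n$ in Theorem 1 be removed? We have not shown that it is necessary.
2) For which classes can an efficient learner attain the total margin bound?
3) What is the exact dependence of the classification risk on $k$, $m$ and $\Lambda$?

## Supplementary Material

We use the following minimax theorem [14]. Suppose a real payoff is convex and lower semicontinuous in its first argument, which ranges over a compact convex set. Suppose it is affine in its second argument, which ranges over a convex set. Then the minimum over the first argument commutes with the supremum over the second.

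### A. Proof of Lemma 1

None of the following reductions uses $\mu$.

*Left inequality.* Given $f\in\mathcal F$, assign score $f$ to the first $k$ labels and score $0$ to the others. The description degrees in the two groups differ by

$$\delta=\frac{|e^{f(x)}-1|}{ke^{f(x)}+m-k}\ge\frac{e^{-2\Lambda}}m|f(x)|.$$

A prediction contains some number $t\in[0,k']$ of labels from the second group. Its regret is $t\delta$ if $f(x)>0$, and $(k'-t)\delta$ if $f(x)<0$. Predict a positive sign exactly when $t\le k'/2$. A wrong sign then implies regret at least $k'\delta/2$.

*Middle inequality.* Let $Y$ and $Y^*$ be top-$k$ sets of $g$ and $d$. The regret is at most

$$\sum_{j\in Y^*\setminus Y}(d_j-g_j)+\sum_{j\in Y\setminus Y^*}(g_j-d_j)\le\|g-d\|_1 .$$

*Right inequality.* The function in (2) equals $(f_j-\frac1m\sum_lf_l)/2$, so it lies in $\mathcal F$. Its training values are known, and $d=\mathrm{SF}(2h)$. On $[-2\Lambda,2\Lambda]^m$, we have $\|\partial_j\mathrm{SF}\|_1\le2\,\mathrm{SF}_j\le2e^{4\Lambda}/m$. Estimates clipped to $[-\Lambda,\Lambda]$ therefore satisfy

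$$\|\mathrm{SF}(2\hat h)-d\|_1\le\frac{4e^{4\Lambda}}m\sum_j|\hat h_j-h_j|.$$

Take expectations. ∎

### B. The Upper Bound in Theorem 1

Let $\mathcal V\subset\mathbb R^N$ be finite. Regard it as a class on $N$ instances, and write $M_{\mathcal V}$ and $I_{\mathcal V}$ for its values of $M(N)$ and $I(N)$. For a random $f\in\mathcal V$, put

$$\mathrm{risk}(i\mid A)=\min_\phi\mathbb E|f_i-\phi(f_A)|.$$

A conditional median attains this minimum. Define

$$D=\max_{A\subseteq[N]}\ \max_{\text{law of }f}\ \sum_{i\in A}\mathrm{risk}(i\mid A\setminus\{i\}).$$

By the minimax theorem, the optimum in (1) is at most $D$. We will prove

$$D\le C\min\{M_{\mathcal V}\log^*N,\ I_{\mathcal V}\}.\tag{3}$$

This suffices. Rounding changes a margin by at most $\eta$, so the set in Algorithm 1 satisfies

$$M_{\mathcal V}\le M(N)+N\eta=2M(N),\qquad I_{\mathcal V}\le I(N)+N\eta\le2I(N).$$

Given the sorted instances, the test position is uniform. The expected error is therefore at most $D/N+\eta$. Finally, $M(N)\le2M(n)$ and $I(N)\le2I(n)$.

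#### B.1 A weighted density bound

**Lemma 2.** *Let $y$ be a random vector in $\{\pm1\}^p$, and let $a_i\ge0$. Suppose every coordinate set shattered by the support of $y$ has total weight at most $B$. Then there are guesses $\hat y_i(y_{-i})$ with $\sum_ia_i\,\mathbb P(\hat y_i\ne y_i)\le B$.*

*Proof.* For $E\subseteq\{\pm1\}^p$, let $e_i(E)$ count the pairs in $E$ that differ only at coordinate $i$. We claim that if all sets shattered by $E$ have weight at most $B$, then

$$\sum_ia_ie_i(E)\le B|E|.\tag{4}$$

Use induction on $p$, the case $p=0$ being trivial. Delete the last coordinate. Let $E^\cup$ be the resulting projection, and let $E^\cap$ consist of its points having both extensions in $E$. Then

$$|E|=|E^\cup|+|E^\cap|,\qquad e_p(E)=|E^\cap|,\qquad e_i(E)\le e_i(E^\cup)+e_i(E^\cap)\quad(i<p).$$

If $E^\cap$ is nonempty, each set it shatters has weight at most $B-a_p$. The left side of (4) is thus at most $B|E^\cup|+(B-a_p)|E^\cap|+a_p|E^\cap|$, which proves the claim.

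Let $\pi$ be the mass function of $y$. Apply (4) to $\{y:\pi(y)>u\}$ and integrate over $u>0$. The integral of $e_i$ is the sum of $\min\{\pi(y),\pi(y')\}$ over pairs differing only at $i$. This is the error of the Bayes guess for $y_i$. The integral of $|E|$ is $1$. ∎

#### B.2 Tags

A *tag* is a pair $\tau=(r,a)$ with $a>0$. A *tagging rule* $Q$ assigns to each value $v$ probabilities $Q(\tau\mid v)$ on a countable set of tags. These sum to at most $1$, and they vanish unless $|v-r|\ge a$. With the remaining probability, no tag is emitted. For a distribution $\nu$ on $\mathbb R$, put

$$\Gamma(Q,\nu)=\sum_{\tau=(r,a)}a\,\min\Big\{\int_{v>r}Q(\tau\mid v)\,d\nu,\ \int_{v<r}Q(\tau\mid v)\,d\nu\Big\}.$$

This is the least expected cost of guessing the side of $r$ from the tag, when a mistake costs $a$.

**Lemma 3.** *Let $S,R\subseteq[N]$ be disjoint. For $i\in R$, let $Q_i$ be a tagging rule determined by $f_S$, and let $\nu_i$ be the law of $f_i$ given $f_{(S\cup R)\setminus\{i\}}$. Then*

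$$\sum_{i\in R}\mathbb E\,\Gamma(Q_i,\nu_i)\le M_{\mathcal V}.$$

*If all tags have the same margin $\gamma$, the right side can be replaced by $\gamma\,\mathrm{fat}_{\mathcal V}(\gamma)$.*

*Proof.* Given $f$, tag the coordinates in $R$ independently. Condition on $f_S$ and on all tagging outcomes. For each tagged coordinate, put $y_i=\mathrm{sign}(f_i-r_i)$.

Every set shattered by the conditional support of $y$ is shattered by $\mathcal V$ with margins $a_i$. Lemma 2 therefore gives guesses whose total expected cost is at most the stated bound.

Now fix $i$, and condition on $f_{(S\cup R)\setminus\{i\}}$ and the other tagging outcomes. The value $f_i$ has law $\nu_i$, its tag is drawn by $Q_i$, and the guess is a function of that tag alone. The conditional cost is therefore at least $\Gamma(Q_i,\nu_i)$. ∎

#### B.3 The bound by $I_{\mathcal V}$

For $\gamma\in2^{\mathbb Z}$, let $Q_\gamma$ emit each tag $(r,\gamma)$ with $r\in\gamma\mathbb Z$ and $\gamma\le|v-r|\le8\gamma$ with probability $1/16$. There are at most $16$ such tags. Let $\alpha_{\gamma,r}$ and $\beta_{\gamma,r}$ be the $\nu$-masses of the eligible values below and above $r$.

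If $4\gamma\le v'-v<8\gamma$, then $v$ and $v'$ are eligible on opposite sides of some $r$. For independent $v,v'\sim\nu$, it follows that

$$\mathbb E|v-\mathrm{med}\,\nu|\le2\,\mathbb E(v'-v)_+\le16\sum_{\gamma,r}\gamma\,\alpha_{\gamma,r}\beta_{\gamma,r}\le256\sum_\gamma\Gamma(Q_\gamma,\nu).$$

Lemma 3 with $S=\emptyset$ and $R=A$ gives $D\le256\sum_\gamma\gamma\,\mathrm{fat}_{\mathcal V}(\gamma)\le512\,I_{\mathcal V}$.

#### B.4 The bound by $M_{\mathcal V}\log^*N$

Write $M=M_{\mathcal V}$. Choose a set $A$ and a law of $f$ attaining $D$, and discard the coordinates outside $A$. Define

$$u_0=U=2^{20},\qquad u_{l+1}=2^{u_l^{1/4}}.$$

Let $L\ge1$ be the least index with $u_L\ge N$. Since $u_{l+2}\ge2^{u_l}$ for $l\ge1$, we have $L=O(\log^*N)$. Put $T=8L$.

**Step 1: reveal the coordinates gradually.** Draw independent uniform $\xi_i\in[0,1]$, independently of $f$. For $0\le j\le T$, put

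$$t_j=\frac12+\frac j{2T},\qquad S_j=\{i\in A:\xi_i\le t_j\}.$$

Let $\mathcal H_{i,j}$ be the σ-field generated by $\xi_{-i}$ and $f_{S_j\setminus\{i\}}$. Let $\nu_{i,j}$ be the conditional law of $f_i$ given $\mathcal H_{i,j}$. We usually omit the index $i$, and we write $\langle X\rangle=\sum_{i\in A}\mathbb EX_i$.

Put $e_j=\langle|f-\mathrm{med}\,\nu_j|\rangle$. Observing fewer coordinates cannot reduce the risk, so $e_j\ge D$. Since $\xi_i$ is independent of $(f,\xi_{-i})$,

$$t_je_j=\mathbb E\sum_{i\in S_j}\mathrm{risk}(i\mid S_j\setminus\{i\})\le D.$$

Hence $D\le e_j\le2D$. Define

$$c=\mathrm{med}\,\nu_0,\qquad Z=|f-c|,\qquad W_j=\mathbb E[Z\mid\mathcal H_j].$$

For each coordinate, $(W_j)$ is a nonnegative martingale. Also $\langle W_j\rangle=\langle Z\rangle\le2D$. A single coordinate is shattered with margin half its range, so $Z\le2M$. On $\{W_j=0\}$ we have $Z=0$ almost surely, and the rules below emit no tag there.

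Suppose each $Q_i$ is determined by $\mathcal H_{i,j}$. Condition on $\xi$ and apply Lemma 3 with $S=S_j$ and $R=S_{j+1}\setminus S_j$. The event $i\in R$ has probability $1/(2T)$ and is independent of $\Gamma(Q_i,\nu_{i,j+1})$. Thus

$$\langle\Gamma(Q,\nu_{j+1})\rangle\le2TM.\tag{5}$$

**Step 2: moderate deviations.** Put $w_j=\langle Z\,\mathbb I(Z>UW_j)\rangle$. We show that, for $j<T$,

$$D\le\tfrac3{16}D+2(64U+1)TM+w_j.\tag{6}$$

Let $h=W_j/32$, and let $r_u=c+uh$ for integers $|u|\le32U$. The rule $Q$ chooses $u$ uniformly and emits $(r_u,h)$ if $|v-r_u|\ge h$.

Write $\nu=\nu_{j+1}$ and $z=\mathrm{med}\,\nu$. A bar denotes clipping to $[c-UW_j,c+UW_j]$. If $r_u\ge\bar z+h$, then $z\le\bar z$, so $\nu(v\le r_u-h)\ge1/2$. The tag $(r_u,h)$ therefore contributes

$$\frac{h\,\nu(v\ge r_u+h)}{64U+1}$$

to $\Gamma(Q,\nu)$. The symmetric statement holds when $r_u\le\bar z-h$.

At least $|\bar v-\bar z|/h-3$ grid points lie between $\bar v$ and $\bar z$ at distance at least $h$ from both. Summing their contributions gives

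$$\mathbb E_\nu|\bar v-\bar z|\le3h+(64U+1)\Gamma(Q,\nu).$$

Since $z$ is a median, we also have

$$\mathbb E_\nu|v-z|\le\mathbb E_\nu|\bar v-\bar z|+\mathbb E_\nu\big[|v-c|\,\mathbb I(|v-c|>UW_j)\big].$$

Apply $\langle\cdot\rangle$ and use (5), $e_{j+1}\ge D$ and $\langle3h\rangle\le3D/16$. This proves (6).

**Step 3: hide large deviations with decoys.** Fix $j<T$. A value $v$ has *scale* $s$ if $2^sW_j<|v-c|\le2^{s+1}W_j$. Thus $Z>UW_j$ exactly when $f_i$ has scale at least $20$. For integers $s\ge20$, define the tags

$$\tau_s^\pm=(c\pm2^{s-1}W_j,\ 2^{s-2}W_j).$$

The rule $Q$ has two parts.

- A value of scale $s$ emits the tag $\tau_s^\pm$ on its own side of $c$ with probability $1/2$.
- For every $s\ge20$ with $|v-c|\le2^{s-2}W_j$, the value $v$ emits each of $\tau_s^+$ and $\tau_s^-$ with probability $1/s^2$. These are the decoys.

The probabilities sum to less than $1$, and all margin conditions hold.

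Call scale $s$ *hidden* if $s^2W_{j+1}\le2^sW_j$. This event belongs to $\mathcal H_{j+1}$. Let $\beta_s^\pm$ be the $\nu_{j+1}$-mass of the values of scale $s$ on each side of $c$. For a hidden scale, Markov's inequality gives

$$\beta_s^\pm\le\frac1{s^2},\qquad \nu_{j+1}\big(|v-c|\le2^{s-2}W_j\big)\ge1-\frac4{s^2}\ge\frac12 .$$

The decoy side of $\tau_s^\pm$ then has mass at least $1/(2s^2)\ge\beta_s^\pm/2$. So this tag contributes $2^{s-3}W_j\beta_s^\pm$ to $\Gamma$. At scale $s$ we have $Z\le2^{s+1}W_j$, and (5) yields

$$\big\langle Z\,\mathbb I(Z>UW_j\text{ and the scale of }f\text{ is hidden})\big\rangle\le32TM.\tag{7}$$

**Step 4: count the steps at which the decoys fail.** On $\{Z>0\}$, put $\rho_j=Z/W_j$. If the scale $s\ge20$ of $f_i$ is not hidden, then

$$\rho_{j+1}<2s^2\le2(\log_2\rho_j)^2.$$

Call step $j$ an *$l$-drop* if $\rho_j>u_l$ and $\rho_{j+1}<2\sqrt{u_l}$. By the definition of $u_{l+1}$, every step with an unhidden scale and $u_l<\rho_j\le u_{l+1}$ is an $l$-drop.

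Put $\epsilon_l=2/\sqrt{u_l}$, so that $\sum_l\epsilon_l\le2^{-8}$. If an $l$-drop at $j$ is followed by another at $j'$, then $W_{j'}<\epsilon_lW_{j+1}$. Let $\theta$ be the first time $j'\ge j+1$ at which this inequality holds. It is a stopping time, so

$$\mathbb E[Z\,\mathbb I(\theta\le T)]=\mathbb E[W_\theta\,\mathbb I(\theta\le T)]\le\epsilon_l\,\mathbb EZ .$$

At most one $l$-drop is not followed by another. Therefore

$$\sum_{j<T}\langle Z\,\mathbb I(j\text{ is an }l\text{-drop})\rangle\le(1+T\epsilon_l)\,2D.\tag{8}$$

Finally, $\rho_j>u_L$ implies $W_j<2M/N$. Hence

$$\langle Z\,\mathbb I(\rho_j>u_L)\rangle\le\langle W_j\,\mathbb I(W_j<2M/N)\rangle\le2M.\tag{9}$$

**Step 5: combine.** Every deviation counted in $w_j$ is covered by (7), by (8) for some $l<L$, or by (9). Since $T=8L$,

$$\frac1T\sum_{j<T}w_j\le32TM+2M+2D\Big(\frac LT+2^{-8}\Big)\le34TM+\frac{33}{128}D .$$

Averaging (6) over $j$ gives

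$$D\le\frac{57}{128}D+(128U+36)TM.$$

Thus $D\le2^{32}LM$. This proves (3) and the upper bound in Theorem 1. ∎

### C. The Lower Bounds in Theorem 1, and Proof of Theorem 2

Let $x_1,\dots,x_p$, with $p\le n$, be shattered with thresholds $r_i$, margins $a_i$ and witnesses $f_\sigma$. For $\lambda\in\mathbb R^p$, choose $\sigma$ to agree with the signs of $\lambda$. Then

$$\sum_i\lambda_i\,(f_\sigma(x_i)-r_i)\ge\sum_i|\lambda_i|a_i .$$

By separation, the convex hull of the restricted witnesses contains the box $\prod_i[r_i-a_i,r_i+a_i]$. If $\mathcal F$ is convex, it therefore realizes every vector $(r_i+\sigma_ia_i)_i$ exactly.

Give each $x_i$ mass $1/(2n)$, and put the remaining mass on the null instance. Choose $\sigma$ uniformly. With probability at least $1/2$, the instance $x_i$ is absent from the sample. On that event, the data are independent of $\sigma_i$, and the expected error at $x_i$ is at least $a_i$. Hence $\mathrm{REG}_n\ge\sum_ia_i/(4n)$.

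If $\mathcal F$ is also symmetric, replace $f_\sigma$ by $(f_\sigma-f_{-\sigma})/2$, so that every threshold is $0$. The sign at an unseen $x_i$ is then wrong with probability $1/2$. This gives $\mathrm{SGN}_n\ge\sum_ia_i/(8n)$. Taking suprema finishes Theorem 1.

Theorem 2 follows from Theorem 1 and Lemma 1. For the separate lower bound on $\mathrm{LDL}_n$, take $k=\lfloor m/2\rfloor$, so that $k'/m\ge1/3$. ∎

### D. Proof of Theorem 3

By Lemma 1, it suffices to prove

$$\mathrm{REG}_{Kn}(\mu)\le16\,\mathrm{SGN}_n(\mu)+2\Lambda\epsilon .$$

Rescale so that $\Lambda=1/2$, and write $S=\mathrm{SGN}_n(\mu)$.

Estimators with values in $[-\Lambda,\Lambda]$ form a compact convex set in the product topology. For each target, the risk is convex. It is also lower semicontinuous, being a countable sum of nonnegative continuous terms. By the minimax theorem, it suffices to bound the Bayes risk for each finitely supported prior.

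Let $P_t\in\mathcal F$ be the posterior mean after $t$ examples. Evaluate all functions at an independent $x\sim\mu$, which we include in the conditioning, and put $b_t=\mathbb E|f-P_t|$. Jensen's inequality gives $b_{t'}\le2b_t$ for $t'\ge t$.

Given the first $t$ examples, the next $n$ supply exact examples of $(f-P_t)/2\in\mathcal F$. Run on them a sign learner with worst-case risk at most $S+\delta$, and let $\hat\sigma\in\{\pm1\}$ be its prediction. Then

$$4(S+\delta)\ge b_t-\mathbb E[\hat\sigma\,(f-P_t)]\ge b_t-\mathbb E|P_{t+n}-P_t|.\tag{10}$$

We may let $\delta\to0$.

Fix $t$ and put $b=b_t$. For either choice of sign, let $X_j$ be the conditional expectation of $(f-P_t)_\pm$ after $t+jn$ examples. This is a martingale in $[0,1]$ with mean $b/2$. The inequality $y\ln(y/x)-y+x\ge(\sqrt y-\sqrt x)^2$ gives

$$\sum_{j<T}\mathbb E\big(\sqrt{X_{j+1}}-\sqrt{X_j}\big)^2\le\mathbb E[X_T\ln X_T-X_0\ln X_0]\le\frac b2\ln\frac2b .$$

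Also $\mathbb E(\sqrt{X_{j+1}}+\sqrt{X_j})^2\le2b$. Apply Cauchy–Schwarz and add the bounds for the two signs. With $T=\lceil64\ln(2/\epsilon)\rceil$, we obtain

$$\frac1T\sum_{j<T}\mathbb E|P_{t+(j+1)n}-P_{t+jn}|\le2b\sqrt{\frac{\ln(2/b)}T}\le\frac14\max\{b,\epsilon\}.$$

The last step uses that $b\sqrt{\ln(2/b)}$ increases on $(0,1]$; the case $b=0$ is trivial. Averaging (10) over these $T$ steps gives

$$b_{t+Tn}\le8S+\tfrac12\max\{b_t,\epsilon\}.$$

Starting from $b_0\le1$ and iterating $\lceil\log_2(1/\epsilon)\rceil$ times yields $b_{Kn}\le16S+\epsilon$. ∎

### E. Proof of Theorem 4

**Construction.** Put $p=1/(16K(H+1))$ and $c=16KH(H+1)$. The definition of $H$ ensures that $c^H\le\log_2n$.

Take a complete $c$-ary tree with leaves at level $0$ and root at level $H$. A node at level $l$ has $s_l=c^l$ leaves below it. Let $\Omega$ be the set of binary assignments to all leaves.

The instances are a null instance and all pairs $(v,z)$, where $v$ is a node and $z$ assigns bits to the leaves below $v$. For a signed measure $a$ on $\Omega$, let $a_v$ be its marginal on those leaves. Define

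$$f_a(v,z)=c^{\,l-H}a_v(z)\quad\text{for $v$ at level $l$},\qquad\mathcal F=\{f_a:\|a\|_1\le1\}.$$

This class is convex, symmetric and bounded by $1$.

Let $\mu$ give mass $p/n$ to each pair, and the remaining mass to the null instance. This is possible because each level has $(s_H/s_l)2^{s_l}\le2^{s_H}\le n$ pairs. Level $l$ has $c^{H-l}$ nodes. Its contribution to either scalar loss is therefore $p/n$ times the average over its nodes of the total loss on $a_v$.

**Predicting signs.** At an instance $(v,z)$ of level $l\ge1$, consider the children $u$ of $v$ for which $(u,z|_u)$ occurs in the sample. Choose one uniformly and output the sign of its observed value, taking $+1$ for zero. If there is none, or if $l=0$, toss a fair coin.

The probability that no child is available is $\delta=(1-cp/n)^n\le e^{-H}\le1/H$. Otherwise, by symmetry, the chosen child is uniform among all children.

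Let $A_l\le1$ be the average of $\|a_v\|_1$ over level $l$. For every child $u$ of $v$,

$$\sum_za_v(z)\,\mathrm{sign}\big(a_u(z|_u)\big)=\|a_u\|_1 .$$

The loss of a sign prediction $\hat\sigma$ is $(|f|-\hat\sigma f)/2$. The risk is therefore

$$\frac p{2n}\Big[A_0+\sum_{l=1}^H\big(A_l-(1-\delta)A_{l-1}\big)\Big]\le\frac p{2n}(A_H+H\delta)\le\frac pn .$$

Thus $\mathrm{SGN}_n(\mu)\le p/n$.

**Predicting values.** Let $a$ be the point mass at a uniform $\omega\in\Omega$. At a given instance of level $l$, the observation is a scaled Bernoulli variable with parameter $2^{-s_l}$. Its entropy is at most $2s_l2^{-s_l}$ nats. The mutual information between $\omega$ and $Kn$ examples is therefore at most

$$Kp\sum_{l=0}^H\frac{s_H}{s_l}\cdot2s_l=\frac{s_H}8 .$$

The restrictions $\omega|_v$ at any one level are independent. On average over $v$ at level $l$, the data thus carry at most $s_l/8$ nats about $\omega|_v$.

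For $l\ge1$ we have $s_l\ge32$. By Fano's inequality, any guess of $\omega|_v$ fails with average probability at least

$$1-\frac{s_l/8+\ln2}{s_l\ln2}\ge\frac12 .$$

An estimate of $a_v$ with $\ell_1$ error less than $1$ identifies $\omega|_v$. Each of the $H$ upper levels therefore contributes at least $p/(2n)$, and $\mathrm{REG}_{Kn}(\mu)\ge Hp/(2n)$.

**Returning to LDL.** For $m=2$, we have $d_1-d_2=\tanh f$, where $f=(f_1-f_2)/2$ ranges over $\mathcal F$. A wrong label has regret $|\tanh f|\le|f|$, so $\mathrm{CLS}_n(\mu)\le p/n$.

The inverse of $\tanh$ is $3$-Lipschitz on $[-\tanh1,\tanh1]$. Clipping $g_1-g_2$ to this interval and inverting gives

$$\mathrm{LDL}_{Kn}(\mu)\ge\tfrac13\,\mathrm{REG}_{Kn}(\mu)\ge\frac{Hp}{6n}.$$

Finally, $p\ge1/c\ge1/n$, so $\mathrm{CLS}_n(\mu)+n^{-2}\le2p/n$. The theorem follows. ∎
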